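\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title[Base composition and the critical read length]{Base composition and the critical read length for shotgun metagenomics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Different species tend to have different base compositions. We ask how much this shortens the reads needed to assemble a mixture of their genomes. We consider $M=N^{\alpha+o(1)}$ IID genomes of common length $N$, whose letter distributions are drawn from an Ahlfors regular measure of dimension $k\ge1$ supported in the interior of the simplex. All reads of length $L\sim c\log N$ are observed without error. Let $H_*$ and $G_*$ be the least second order R\'enyi entropy and the least min-entropy on the support, and let $\beta=\max\{2+\alpha/2,\ 2\alpha+(1-k/2)_+\}$. Our first result is that if $c>\max\{\beta/H_*,(1+\alpha)/G_*\}$, then a polynomial-time algorithm recovers all the genomes with probability tending to one, without knowing their compositions. Our second is that if $c<\beta/H_*$, then every method fails with probability tending to one, even if it knows the compositions. The bounds meet when $G_*/H_*\ge(1+\alpha)/\beta$, which holds for every $\alpha$ in the model parametrized by GC content. When they meet and $\alpha>2/3$, there is a range of read lengths in which the sample is recovered exactly although it is not identifiable.
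\end{abstract}

\maketitle

\section{Introduction}

In shotgun metagenomics, the genomes of many species are broken into short reads, the reads are pooled, and one tries to put the genomes back together. The basic design question is how long the reads must be. For a single IID genome of length $N$, the critical length is $2\log N$ divided by the second order R\'enyi entropy of the letter distribution \cite{AMRW,DFS,MBT}.

Herring \cite{Herring} formulated the problem for $M$ IID genomes, each with its own letter distribution, and gave upper and lower bounds on the read length needed for \emph{identifiability}, the property that no other collection of genomes has the same reads. Levick and Shomorony \cite{LS} obtained much closer bounds when all the genomes are uniform binary strings.

In the uniform model, all collections that explain the reads are equally likely. In Herring's model they are not. A chimera that begins as one species and ends as another may fit the reads perfectly and still be recognizable, because its composition changes part of the way along. Composition is routinely used to sort assembled fragments by species, and Greenberg and Shomorony \cite{GS} found the fragment length that this requires for a fixed number of species. Here we ask what composition is worth for assembly itself. \emph{When the species are so numerous that their compositions crowd together, how short can the reads be before the genomes cannot be recovered?}

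This paper makes three contributions. First, we give a polynomial-time assembler that uses composition, with a sufficient condition for its success (Theorem \ref{Thm1}). Second, we prove a lower bound for all estimators (Theorem \ref{Thm2}). Third, we show that the bounds agree under an explicit entropy condition, which always holds in the GC content model (Corollary \ref{Cor}). The resulting threshold involves the dimension of the set of compositions, and its dependence on the dimension stops at dimension two.

Section \ref{sect2} describes the model and states the results. Section \ref{sect3} collects preliminary lemmas, and Sections \ref{sect4} and \ref{sect5} prove the two theorems. Section \ref{sect6} lists some remaining questions.

\section{Problem formulation and main results}\label{sect2}

\subsection{Probabilistic formulation}
Let $\A$ be a fixed finite alphabet. A \emph{sample} is a tuple $X=(X^1,\dots,X^M)$ of genomes in $\A^N$. We write $X^m[i,j]$ for the substring of $X^m$ in positions $i,\dots,j$. We observe the multi-set of reads
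\[
\Rd(X)=\bigl\{X^m[i,i+L-1] : 1\le m\le M,\ 1\le i\le N-L+1\bigr\}.
\]
Let $[X]$ be the multi-set $\{X^1,\dots,X^M\}$. The sample is \emph{identifiable} if every sample $X'$ with $\Rd(X')=\Rd(X)$ has $[X']=[X]$. An estimator \emph{recovers} the sample if it outputs $[X]$.

Let $\mu$ be a fixed probability measure on the set of distributions on $\A$, with compact support $K$. We assume that every $p\in K$ gives positive probability to every letter. We also assume that $\mu$ is Ahlfors regular of \emph{dimension} $k\ge1$, meaning that there are constants $0<c_1\le1\le c_2$ such that
\begin{equation}\label{eq:dim}
c_1\eta^k\le\mu(B(p,\eta))\le c_2\eta^k\qquad(p\in K,\ 0<\eta\le1).
\end{equation}
Here $B(p,\eta)$ is a closed ball in the maximum norm $\|\cdot\|$. We draw the compositions $P=(p^1,\dots,p^M)$ independently from $\mu$. Given $P$, all letters are independent and those of $X^m$ have distribution $p^m$, as in \cite{Herring}.

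Our main example is the \emph{GC content model}. There $\A=\{A,C,G,T\}$ and
\[
p(C)=p(G)=g/2,\qquad p(A)=p(T)=(1-g)/2,
\]
where $g$ ranges over a compact subinterval of $(0,1)$ with a density bounded above and away from zero. This model has $k=1$. If all four frequencies vary freely, for instance uniformly over a ball, then $k=3$.

Throughout, logarithms are natural, $N\to\infty$, and
\begin{equation}\label{eq:regime}
M=N^{\alpha+o(1)},\qquad L=(c+o(1))\log N
\end{equation}
for fixed $\alpha,c>0$. Define
\[
H_*=\min_{p\in K}\Bigl(-\log\sum_{a\in\A}p(a)^2\Bigr),\qquad
G_*=\min_{p\in K}\Bigl(-\log\max_{a\in\A}p(a)\Bigr).
\]
Since $\max_a p(a)^2<\sum_a p(a)^2\le\max_a p(a)$, we have $H_*/2<G_*\le H_*$. Finally, put
\[
\theta=\max\Bigl\{0,\,1-\frac k2\Bigr\},\qquad
\beta=\max\Bigl\{2+\frac\alpha2,\ 2\alpha+\theta\Bigr\}.
\]
As $\theta\le1/2$, considering $\alpha\le1$ and $\alpha\ge1$ separately shows that
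\begin{equation}\label{eq:middle}
\beta\ge1+\alpha+\theta.
\end{equation}

\subsection{Recovery result}

\begin{thm}\label{Thm1}
In the model above, suppose that
\[
c>\max\Bigl\{\frac{\beta}{H_*},\ \frac{1+\alpha}{G_*}\Bigr\}.
\]
Then the algorithm of Section \ref{sec:alg}, which is given only $\Rd(X)$ and $N$ and runs in time polynomial in $MN$, recovers the sample with probability tending to one.
\end{thm}

The sufficient condition of \cite{Herring} is $cH_*>2\alpha+2$. For uniform binary genomes, where $H_*=\log2$, that of \cite{LS} is $cH_*>\max\{\alpha+2,2\alpha+1\}$. The number $\beta$ is smaller than both right-hand sides for every $\alpha>0$.

Like \cite{LS}, we count false paths in a de Bruijn graph and use the fact that the genomes have equal length. The proof in \cite{LS} starts by excluding repeats within a genome, triple repeats, and repeats at the same position of two genomes. In our range all of these may occur, so the count has to be organized differently.

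\subsection{Non-recovery result}

\begin{thm}\label{Thm2}
In the model above, the following hold.
\begin{enumerate}
\item If $c<\beta/H_*$, then every estimator, even one that is given $P$ as well as $\Rd(X)$, recovers the sample with probability tending to zero.
\item If $c<(2\alpha+1)/H_*$, then the probability that the sample is identifiable tends to zero.
\end{enumerate}
\end{thm}

Part (2) adapts a bound of \cite{LS} to our model and is included for comparison. The two terms of $\beta$ in part (1) come from two known rearrangements. The term $2+\alpha/2$ marks the point at which some genome acquires a pair of interleaved repeats \cite{Ukkonen}. The other term comes from exchanging the prefixes of two genomes that have a repeat at the same position \cite{Herring}.

Informally, an exchange of prefixes of length $t\le N/2$ escapes notice only if the two compositions are within about $t^{-1/2}$ of each other. This is true of a fraction $t^{-k/2}$ of the pairs. The $N$ possible positions of the repeat are therefore replaced by $\sum_{t\le N}t^{-k/2}=N^{\theta+o(1)}$. This is the series that decides the recurrence of simple random walk in dimension $k$, and dimension two is critical in both problems.

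\subsection{The critical read length}

\begin{cor}\label{Cor}
Suppose that $G_*/H_*\ge(1+\alpha)/\beta$. Then the optimal probability of recovery tends to one for $c>\beta/H_*$ and to zero for $c<\beta/H_*$. The hypothesis holds
\begin{enumerate}
\item for every $\alpha$, in the GC content model;
\item for every $\alpha$, whenever $G_*/H_*\ge7/8$;
\item for every $\mu$ as above, whenever $\alpha\ge H_*/(2G_*-H_*)$.
\end{enumerate}
\end{cor}

\begin{proof}
The first assertion combines the two theorems. The maximum of $(1+\alpha)/\beta$ over $\alpha$ is $7/8$ when $\theta=0$, attained at $\alpha=4/3$, and it is smaller when $\theta>0$. This gives (2), and (3) follows from $\beta\ge2\alpha$.

When $k=1$ the maximum is $4/5$, attained at $\alpha=1$. In the GC content model, let $x$ be the largest value of $\max\{g,1-g\}$ and let $s=x^2+(1-x)^2$. Then $e^{-G_*}=x/2$ and $e^{-H_*}=s/2$, so $G_*/H_*\ge4/5$ is equivalent to $x^5\le2s^4$. For $x\le0.9$ this follows from $s\ge(2\sqrt2-2)x$, which gives $2s^4\ge0.94x^4$. For $x\ge0.9$ it follows from $s\ge x^2$.
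\end{proof}

Thus the critical read length in the GC content model is, to first order,
\[
\max\Bigl\{2+\frac\alpha2,\ 2\alpha+\frac12\Bigr\}\frac{\log N}{H_*}.
\]
In every dimension $k\ge1$ we have $\beta<2\alpha+1$ when $\alpha>2/3$. Under the hypothesis of the corollary, non-identifiability then does not prevent recovery. For example, take $M=N$ in the GC content model. The sample is not identifiable for $cH_*<3$, but it is recovered in polynomial time for $cH_*>5/2$.

\section{Background, notation, and preliminary results}\label{sect3}

Put $\ell=L-1$, $n=N-\ell$, and $\ell_0=\lceil\log^2N\rceil$. For a word $w$, let $\chi(w)\in\mathbb Z^{\A}$ be its vector of letter counts. ``With high probability'' means with probability tending to one.

A \emph{site} $(m,x)$ is position $x$ of genome $m$. A \emph{link} is a pair of sites, and it \emph{holds} if the two sites carry the same letter. We regard a list of links as a multigraph on the sites, in which loops and parallel edges count as cycles.

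\begin{lemma}\label{lem:forest}
Let $G\le G_*$ and $H\le H_*$. If $E$ links form a forest and touch exactly $V$ sites, then
\[
\Prob(\text{all the links hold}\mid P)\le e^{-GE-(H-G)(V-E)}.
\]
\end{lemma}

\begin{proof}
The forest has $V-E$ components, and they are independent given $P$. Consider a component with $v\ge2$ sites, lying in genomes $m_1,\dots,m_v$. By the Cauchy--Schwarz inequality, its links hold with probability
\[
\sum_a\prod_{i=1}^v p^{m_i}(a)\le e^{-(v-2)G}\sum_a p^{m_1}(a)p^{m_2}(a)\le e^{-(v-1)G-(H-G)}.
\]
Multiply over the components.
\end{proof}

\begin{lemma}\label{lem:typical}
With high probability, both of the following hold.
\begin{itemize}
\item[(T1)] For all $m$ and $t$, every substring $w$ of $X^m$ of length $t$ satisfies $\|\chi(w)-tp^m\|\le\sqrt t\,(\log N)^{2/3}$.
\item[(T2)] No word of length $\ell_0$ occurs at two different places in the sample.
\end{itemize}
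\end{lemma}

\begin{proof}
By Hoeffding's inequality, (T1) fails with probability at most $2|\A|MN^2e^{-2(\log N)^{4/3}}$. The $\ell_0$ links that express a repeat form a forest, even if the two copies overlap. By Lemma \ref{lem:forest} with $H=G=G_*$, (T2) fails with probability at most $(MN)^2e^{-\ell_0G_*}$.
\end{proof}

The next lemma will be used to check that links form a forest.

\begin{lemma}\label{lem:height}
Let $F$ be a forest, and let $\psi$ be an integer-valued function on the vertices that is constant on each component. Add $\ell$ edges to $F$. Suppose that for some integers $x$ and $g$, the $i$th new edge joins a vertex with $\psi=x+i$ to a vertex with $\psi=x+i+g$. If $g\ne0$, the new graph is a forest. If $g=0$, each of its cycles contains exactly one new edge.
\end{lemma}

\begin{proof}
Every cycle contains a new edge. If $g=0$, then $\psi$ is constant on the cycle, so there is only one. Suppose that $g>0$, the case $g<0$ being symmetric, and let $i$ be the largest index of a new edge on the cycle. This is the only edge of the cycle with exactly one end in the set $\{\psi=x+i+g\}$. That is impossible, since a cycle leaves a set as often as it enters it.
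\end{proof}

The remaining two lemmas are used for the non-recovery result. The first is a standard second moment estimate.

\begin{lemma}\label{lem:collision}
Let $\pi$ be a distribution on a finite set. Let $U_1,\dots,U_u,V_1,\dots,V_u$ be independent, each with a law that lies pointwise between $\pi/2$ and $2\pi$. Put $\kappa=u^2\sum_w\pi(w)^2$. Then $U_i=V_j$ for some $i,j$ with probability at least $\min\{1,\kappa\}/576$.
\end{lemma}

\begin{proof}
Let $Z$ be the number of such pairs. Then $\E Z\ge\kappa/4$. Since $\sum_w\pi(w)^3\le(\sum_w\pi(w)^2)^{3/2}$, we have
\[
\E Z^2\le4\kappa+16\kappa^{3/2}+16\kappa^2\le36\max\{\kappa,\kappa^2\}.
\]
Now use $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$.
\end{proof}

A \emph{switch} of a sample $x$ is a sample $x'$ with $\Rd(x')=\Rd(x)$ that is obtained by replacing one or two genomes of $x$ with strings not in $[x]$. Write $\Prob_P(x)=\Prob(X=x\mid P)$.

\begin{lemma}\label{lem:switch}
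Let $\mathcal E$ be the event that $X$ has at least $D$ switches $x'$ with $\Prob_P(x')\ge\Prob_P(X)/\Lambda$. Then any estimator that is given $P$ and $\Rd(X)$ recovers the sample with probability at most $\Prob(\mathcal E^c)+2\Lambda/D$.
\end{lemma}

\begin{proof}
Fix $P$ and any internal randomness of the estimator. Let $S$ be the set of samples that satisfy $\mathcal E$ and are recovered. Suppose that $x'$ is a switch of some $x\in S$. Then $[x]$ is the output of the estimator on $\Rd(x')$, so it is determined by $x'$. The altered coordinates are those at which $x'$ has a string not in $[x]$, and the strings that were replaced are determined up to order. Hence $x'$ is a switch of at most two members of $S$. Summing $\Prob_P(x')$ over all $x\in S$ and their switches gives $(D/\Lambda)\Prob_P(S)\le2$. Now average.
\end{proof}

\section{Proof of the recovery result}\label{sect4}

Throughout this section we assume the hypothesis of Theorem \ref{Thm1}. Fix $\epsilon>0$ such that, for large $N$,
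\begin{equation}\label{eq:nulambda}
e^{-\ell G_*}\le\nu:=N^{-1-\alpha-\epsilon},\qquad e^{-\ell H_*}\le\lambda:=N^{-\beta-\epsilon}.
\end{equation}

\subsection{The algorithm}\label{sec:alg}
Call a word of length $\ell$ a \emph{source} if more reads begin with it than end with it, and a \emph{sink} if fewer do. The difference between these two counts is the number of genomes that begin with the word minus the number that end with it. So every source begins a genome and every sink ends one.

A \emph{dyadic interval} is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i,j\ge0$. Let $Q$ be the set of distributions on $\A$ whose values are multiples of $1/N$. Call $y\in\A^N$ \emph{admissible} if it begins with a source, ends with a sink, has all its substrings of length $L$ among the reads, and for some $q\in Q$ satisfies
\begin{equation}\label{eq:balanced}
\bigl\|\chi(y_J)-|J|q\bigr\|\le\sqrt{|J|}\,\log N
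\quad\text{for every dyadic interval }J\subset[1,n].
\end{equation}
Here $y_J$ is the restriction of $y$ to $J$. The algorithm outputs, for each source, one admissible string that begins with it, if there is one.

\begin{lemma}\label{lem:time}
The algorithm can be carried out in time polynomial in $MN$.
\end{lemma}

\begin{proof}
Form the de Bruijn graph \cite{Pevzner}, in which each read is an edge from its first $\ell$ letters to its last $\ell$ letters. It has at most $MN$ vertices. Label each edge by the first letter of the read. Strings $y\in\A^N$ whose substrings of length $L$ are all reads correspond to walks with $n$ edges, and the labels of the walk spell $y[1,n]$.

Fix one of the at most $(N+1)^{|\A|}$ elements $q\in Q$. For $2^j\le n$, let $W_j$ be the set of triples (first vertex, last vertex, label counts) of those walks with $2^j$ edges that satisfy the inequality in \eqref{eq:balanced} on all their dyadic intervals. Store one walk for each triple. There are at most $(MN)^2(N+1)^{|\A|}$ triples, and $W_{j+1}$ is obtained by joining pairs from $W_j$ and testing one further inequality.

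The binary expansion of $n$ partitions $[1,n]$ into maximal dyadic intervals. Every dyadic subinterval of $[1,n]$ lies in one of them. Composing the corresponding tables finds a walk of the required kind from a given source to a sink whenever one exists.
\end{proof}

The main task is to show that, with high probability, every admissible string is a genome.

\subsection{Routes}
For $0\le i\le n$, the \emph{window} $\langle m,i\rangle$ consists of the sites $(m,i+1),\dots,(m,i+\ell)$. A \emph{route} is a sequence of \emph{pieces} $(m_s,i_s,j_s)$, $0\le s\le r$, with $0\le i_s\le j_s\le n$, such that
\[
i_0=0,\qquad j_r=n,\qquad \sum_{s=0}^r t_s=n,
\]
where $t_s=j_s-i_s$ is the \emph{length} of piece $s$. Its starting time is $\tau_s=t_0+\dots+t_{s-1}$, and its \emph{offset} is $o_s=i_s-\tau_s$. Note that
\begin{equation}\label{eq:ends}
o_0=o_r=0.
\end{equation}
The route \emph{spells} $y$ if $y[\tau_s+1,\tau_{s+1}+\ell]=X^{m_s}[i_s+1,j_s+\ell]$ for every $s$.

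For $1\le s\le r$, \emph{junction} $s$ consists of an \emph{exit window} $\langle m_{s-1},j_{s-1}\rangle$, which belongs to piece $s-1$, followed by an \emph{entry window} $\langle m_s,i_s\rangle$, which belongs to piece $s$. Its $\ell$ links join
\begin{equation}\label{eq:links}
(m_{s-1},z+o_{s-1})\quad\text{to}\quad(m_s,z+o_s),\qquad\tau_s<z\le\tau_s+\ell.
\end{equation}
A route is \emph{reduced} if
\begin{equation}\label{eq:reduced}
u<s,\quad m_u=m_s,\quad o_u=o_s\quad\Longrightarrow\quad\tau_s>\tau_{u+1}+\ell.
\end{equation}
This property does not involve $P$ or $X$. A route \emph{occurs} if all its links hold and
\begin{equation}\label{eq:compatible}
\|p^{m_s}-p^{m_u}\|\le\frac{16\log N}{\sqrt{t_s}}\qquad\text{whenever }1\le t_s\le t_u.
\end{equation}

\begin{lemma}\label{lem:route}
If (T1) holds and some admissible string $y$ is not a genome, then a reduced route with $r\ge1$ occurs.
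\end{lemma}

\begin{proof}
Some route spells $y$: use a piece of length one for each read of $y$, and pieces of length zero for the source and the sink. Choose such a route with $r$ minimal. Its links hold, and $r\ge1$ because $y$ is not a genome. If \eqref{eq:reduced} failed, the positions of $y$ covered by pieces $u$ and $s$ would form an interval. The single piece $(m_u,i_u,j_s)$ could then replace pieces $u,\dots,s$, contrary to minimality.

An interval of length $t$ in $[1,n]$ is a disjoint union of dyadic intervals, at most two of each length. The square roots of their lengths sum to at most $2\sqrt t/(1-2^{-1/2})<7\sqrt t$. Apply \eqref{eq:balanced} and (T1) to $y[\tau_s+1,\tau_{s+1}]$, which is a substring of $X^{m_s}$. This gives $\|p^{m_s}-q\|\le8\log N/\sqrt{t_s}$ when $t_s\ge1$, and \eqref{eq:compatible} follows.
\end{proof}

\subsection{The structure of a reduced route}
A route can use the same repeat many times, and different repeats can overlap. We therefore cannot assign a small probability to each junction separately. In this subsection, which is deterministic, we select the junctions that will be counted and constrain the others. Fix a reduced route.

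A piece is a \emph{first piece} if no earlier piece lies in the same genome. Junction $s$ is an \emph{opening} if piece $s$ is a first piece, and a \emph{return} otherwise. Go through the junctions in order. \emph{Record} a junction if its links, together with those of the junctions already recorded, form a forest. Otherwise call it \emph{idle}. Every opening is recorded, because each of its links ends at a new site.

List the windows of the recorded junctions in order. A window in this list is \emph{free} if it is disjoint from all its predecessors in the list, and \emph{tied} otherwise. A \emph{restart} is a recorded junction whose exit window is free and does not belong to a first piece.

We use the openings to align the visited genomes. Put $\xi(m_0)=0$, and for each opening $s$ put
\begin{equation}\label{eq:xi}
\xi(m_s)=\xi(m_{s-1})+i_s-j_{s-1}.
\end{equation}
The \emph{column} of a site $(m,x)$ in a visited genome is $x-\xi(m)$. The \emph{drift} of piece $s$ is $\delta_s=o_s-\xi(m_s)$. Then $\delta_0=0$, and the link \eqref{eq:links} joins column $z+\delta_{s-1}$ to column $z+\delta_s$. Since $o_s-o_{s-1}=i_s-j_{s-1}$, an opening leaves the drift unchanged, and each of its links stays within one column.

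\begin{lemma}\label{lem:overlap}
Suppose that the entry window of junction $s$ meets an exit or entry window belonging to a piece $u<s$. Then $\delta_u\ne\delta_s$.
\end{lemma}

\begin{proof}
We have $m_u=m_s$, so $\delta_u=\delta_s$ would give $o_u=o_s$. A common site $(m_s,z+o_s)$ of the two windows would then satisfy $\tau_s<z\le\tau_{u+1}+\ell$, contrary to \eqref{eq:reduced}.
\end{proof}

\begin{lemma}\label{lem:structure}
Suppose that the route has a return. Let $s_1$ be the first one, and put $d=\delta_{s_1}$.
\begin{enumerate}
\item Junction $s_1$ is recorded.
\end{enumerate}
Suppose further that $|d|>4\ell$. Let $s_2$ be the second recorded return, or $r+1$ if there is none.
\begin{enumerate}\setcounter{enumi}{1}
\item For $s_1\le s<s_2$, we have $\delta_s\in\{d,2d,3d,\dots\}$.
\item If $s<s_2$ is a restart, then junctions $s,\dots,s_2-1$ are all openings. In particular, there is at most one restart with index at most $s_2$.
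\end{enumerate}
\end{lemma}

\begin{proof}
(1) All pieces before $s_1$ have drift zero. If $d=0$, Lemma \ref{lem:overlap} shows that the entry window of $s_1$ misses all earlier windows, including the exit window of $s_1$. Its links therefore create no cycle. If $d\ne0$, apply Lemma \ref{lem:height} with $\psi$ equal to the column.

Now let $|d|>4\ell$, and put $I=\{\tau_{s_1}+1,\dots,\tau_{s_1}+\ell\}$. Consider an idle junction $s$ with $s_1<s<s_2$, and let $F$ be the forest of links recorded before it. The only links of $F$ that change column are those of junction $s_1$. They join column $x$ to column $x+d$ for $x\in I$. Since $I$ and $I+d$ are disjoint, every component of $F$ lies in a single column or in two columns $\{x,x+d\}$ with $x\in I$. We claim the following.
\begin{itemize}
\item[$(*)$] We have $\delta_s-\delta_{s-1}\in\{0,\pm d\}$, and some link of junction $s$ has two distinct ends that are joined by a path in $F$.
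\end{itemize}
To see this, let $J$ and $J'$ be the sets of columns of the two windows of junction $s$. Let $U$ be the maximal run of consecutive integers in $I\cup(I+d)\cup J\cup J'$ that contains $I+d$. Each of the four intervals is contained in $U$ or disjoint from it. Since $|U|\le4\ell<|d|$, the interval $I$ is disjoint from $U$. For a site in column $x$, put $\psi=x-d$ if $x\in U$, and $\psi=x$ otherwise. Then $\psi$ is constant on the components of $F$, and Lemma \ref{lem:height} applies to the links of junction $s$ with
\[
g\in\delta_s-\delta_{s-1}+\{0,\pm d\}.
\]
As the junction is idle, $g=0$ and one of its links closes a cycle with $F$. That link is not a loop, since a loop would mean that $m_s=m_{s-1}$ and $o_s=o_{s-1}$, contrary to \eqref{eq:reduced}. This proves $(*)$.

(2) Between $s_1$ and $s_2$, the drift changes only at idle junctions, and only by $\pm d$. If (2) fails, there is a first $s\in(s_1,s_2)$ with $\delta_s=0$. This junction is idle, and $\delta_{s-1}=d$. The link given by $(*)$ joins column $z+d$ to a site $v$ of the entry window in column $z$, where $z>\tau_s$. Both ends lie in one component of $F$, so $z\in I$. It follows that $\tau_s<\tau_{s_1}+\ell$.

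The site $v$ is touched by $F$, so it lies in a window of a recorded junction $s'<s$. This window belongs to a piece $u\in\{s'-1,s'\}$. By Lemma \ref{lem:overlap}, $\delta_u\ne0$. Hence $u\ge s_1$ and $|\delta_u|\ge|d|>4\ell$. Moreover, $\tau_{s_1}\le\tau_{s'}\le\tau_s<\tau_{s_1}+\ell$. The window occupies columns $\tau_{s'}+\delta_u+1,\dots,\tau_{s'}+\delta_u+\ell$, and these miss $I$. This contradicts $z\in I$.

(3) Pieces $0,\dots,s_1-1$ are first pieces. So a restart $s<s_2$ satisfies $s>s_1$, and since it is recorded it is an opening. Suppose that there is a next return $s'$ and that $s'<s_2$. Then $s'$ is idle. The links of the openings $s,\dots,s'-1$ touch only the exit window of $s$ and the genomes that these junctions open. Since that exit window is free, they share no site with the links recorded before $s$.

The path given by $(*)$ for junction $s'$ starts in genome $m_{s'-1}$, so it uses only links of these openings. It therefore stays in one column, and $\delta_{s'}=\delta_{s'-1}=\dots=\delta_{s-1}$. Its last site lies both in the entry window of $s'$ and in a window belonging to one of the pieces $s-1,\dots,s'-1$. This contradicts Lemma \ref{lem:overlap}.

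Thus pieces $s,\dots,s_2-1$ are first pieces, and no junction with index in $(s,s_2]$ is a restart.
\end{proof}

\subsection{Counting routes}
Put $\sigma=\min\{\alpha/2,1-\theta\}$, and fix an integer $h_0>(\alpha+3)/\epsilon$. By \eqref{eq:middle} and the definition of $\beta$, we have $\beta\ge2+\alpha-\sigma$. Hence
\[
\lambda/\nu\le N^{\sigma-1}\le1.
\]

We use two probability estimates. Suppose that the first $h$ recorded junctions of a route have $f$ free windows. Their links form a forest with $h\ell$ edges that touches at least $f\ell$ sites. Apply Lemma \ref{lem:forest} with $e^{-\ell G}=\nu$ and $e^{-\ell H}=\nu\gamma$. By \eqref{eq:nulambda},
\begin{equation}\label{eq:linkprob}
\Prob(\text{these links hold}\mid P)\le(\nu/\gamma)^h\gamma^f
\qquad\text{for any }\gamma\in[\lambda/\nu,1].
\end{equation}

Next, put $\phi(0)=1$ and $\phi(t)=\min\{1,c_2(16\log N/\sqrt t)^k\}$ for $t\ge1$. Then
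\begin{equation}\label{eq:Phi}
\Phi:=\sum_{t=0}^n\phi(t)\le N^{\theta+o(1)}.
\end{equation}
Consider any set of first pieces. They lie in distinct genomes, so their compositions are independent. Condition on the composition of a longest one. By \eqref{eq:dim}, the probability that these pieces satisfy \eqref{eq:compatible} is at most the product of $\phi(t_s)$ over all of them except that longest one. Since \eqref{eq:linkprob} is uniform in $P$, the two estimates can be multiplied.

\begin{lemma}\label{lem:chain}
With high probability, no route with $1\le r<h_0$ and no return occurs.
\end{lemma}

\begin{proof}
Such a route is determined by its genomes, its lengths, and $i_1,\dots,i_{r-1}$. All entry windows are free, as is the exit window of piece $0$. For $0<s<r$, the exit window of piece $s$ is free if $t_s\ge\ell$. Put $\omega(t)=\nu$ for $t<\ell$ and $\omega(t)=\lambda$ otherwise. By \eqref{eq:linkprob} with $\gamma=\lambda/\nu$, the links hold with conditional probability at most $\lambda\prod_{0<s<r}\omega(t_s)$.

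Fix $r$ and the index of a longest piece. Its length is at least $n/h_0>\ell$ and is determined by the other lengths. In the union bound, each other piece with $0<s<r$ contributes a factor
\[
MN\sum_t\phi(t)\omega(t)\le MN(\ell\nu+\lambda\Phi)\le N^{-\epsilon+o(1)},
\]
by \eqref{eq:middle}. If the longest piece is piece $0$ or piece $r$, the remaining factor is at most $M^2\lambda\Phi$. Otherwise it is at most $(M^2\lambda\Phi)(MN\lambda\Phi)$. Both are at most $N^{-\epsilon+o(1)}$, by $\beta\ge2\alpha+\theta$ and \eqref{eq:middle}.
\end{proof}

\begin{lemma}\label{lem:count}
With high probability, no reduced route that has a return or has $r\ge h_0$ occurs.
\end{lemma}

\begin{proof}
For $1\le h\le h_0$, a \emph{record of size $h$} consists of the windows of the first $h$ recorded junctions of a reduced route, together with a \emph{pattern}. The pattern says which of these junctions are openings, which windows are free, and which exit windows belong to first pieces. The record determines the lengths of the first pieces whose exit windows it contains. We call these pieces \emph{measured}, and the pattern also names a longest one. Piece $0$ is always measured. The number of patterns is bounded.

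We take a union bound over records, not over routes. Fix a pattern with $b$ returns and $\rho$ restarts, and put $\gamma=N^{\sigma-1}$. The probability that some route with a given record occurs is at most $(\nu/\gamma)^h\gamma^f\prod\phi(t_s)$, where the product is over the measured pieces other than the longest. Sum this bound by choosing $m_0$ and then the windows in order, attaching a factor $\gamma$ to each free window. The factors are as follows, where exponent $x$ means a bound of $N^{x+o(1)}$.
\[
\begin{array}{l|c|c}
\text{item}&\text{factor}&\text{exponent}\\ \hline
\text{the genome }m_0&M&\alpha\\
\text{each junction}&\nu/\gamma&-\alpha-\sigma-\epsilon\\
\text{entry window of an opening}&MN\gamma&\alpha+\sigma\\
\text{free entry window of a return}&(h+1)N\gamma&\sigma\\
\text{exit window of a restart}&(h+1)N\gamma&\sigma\\
\text{exit window of the longest measured piece}&\ell+N\gamma&\sigma\\
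\text{exit window of another measured piece}&\ell+\Phi\gamma&0\\
\text{any other window (necessarily tied)}&4h\ell&0
\end{array}
\]
The fourth and fifth lines use the fact that the window lies in a genome that has already been chosen. The sixth and seventh use the fact that the exit window of a first piece is determined by the length of the piece, and is free unless that length is less than $\ell$. The seventh also uses $\sigma\le1-\theta$. Each bound is uniform in the earlier choices. The total exponent is therefore at most
\begin{equation}\label{eq:exponent}
\alpha+\sigma(1+\rho)-\alpha b-\epsilon h.
\end{equation}
Every route in the lemma falls under one of the following cases, where each case is understood to exclude the earlier ones. We show that each case has a negative exponent.

\smallskip
\emph{Case 1: the first $h_0$ junctions exist and are openings.} Use the record of size $h_0$. Here $b=\rho=0$, and \eqref{eq:exponent} equals $\alpha+\sigma-\epsilon h_0<0$.

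\smallskip
In the remaining cases there is a first return $s_1\le h_0$. It is recorded, and the record ending with it has $b=1$ and $\rho=0$. For this record, \eqref{eq:exponent} is at most $\sigma-\epsilon$. Note that
\[
d=i_{s_1}-j_{s_1-1}+\xi(m_{s_1-1})-\xi(m_{s_1}).
\]
So once the earlier windows and $m_{s_1}$ have been chosen, choosing $i_{s_1}$ is the same as choosing $d$.

\smallskip
\emph{Case 2: the entry window of $s_1$ is tied.} Use the record ending with $s_1$. That window has exponent $0$ in place of $\sigma$, so the total is at most $-\epsilon$.

\smallskip
\emph{Case 3: $|d|\le4\ell$, or $d$ divides a nonzero number $\xi(m_s)$ with $s<s_1$.} Use the same record. We have $|\xi(m_s)|\le h_0N$, and a nonzero integer of this size has $N^{o(1)}$ divisors. Thus $i_{s_1}$ has $N^{o(1)}$ possible values in place of $N$. The exponent is at most $\sigma-1-\epsilon<0$.

\smallskip
From now on $|d|>4\ell$, so all of Lemma \ref{lem:structure} applies.

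\smallskip
\emph{Case 4: there is a second return among the first $h_0$ recorded junctions.} Use the record ending with it. Then $b=2$ and $\rho\le1$, so \eqref{eq:exponent} is at most $2\sigma-\alpha-2\epsilon<0$.

\smallskip
\emph{Case 5: at least $h_0$ junctions are recorded.} Use the record of size $h_0$. Then $b=1$ and $\rho\le1$, so \eqref{eq:exponent} is at most $2\sigma-\epsilon h_0<0$.

\smallskip
In the last two cases, fewer than $h_0$ junctions are recorded, $s_1$ is the only recorded return, and $\rho\le1$. Use the record of all recorded junctions. By \eqref{eq:ends} and Lemma \ref{lem:structure}(2),
\begin{equation}\label{eq:congruence}
\xi(m_r)=-\delta_r\quad\text{is a nonzero multiple of }d.
\end{equation}
We shall use this to confine one position to a residue class modulo $d$. That position and $i_{s_1}$ then have, jointly, at most
\begin{equation}\label{eq:harmonic}
\sum_{i_{s_1}}\Bigl(1+\frac N{|d|}\Bigr)=O(N\log N)
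\end{equation}
possible values in place of $N^2$, which lowers the exponent by one.

\smallskip
\emph{Case 6: $\rho=0$.} Here \eqref{eq:exponent} is at most $\sigma-\epsilon$. Since Case 3 is excluded, \eqref{eq:congruence} shows that genome $m_r$ is opened by a junction $s>s_1$. Given the earlier choices, \eqref{eq:xi} and \eqref{eq:congruence} determine $i_s$ modulo $d$. By \eqref{eq:harmonic}, the exponent is at most $\sigma-1-\epsilon<0$.

\smallskip
\emph{Case 7: $\rho=1$.} Here \eqref{eq:exponent} is at most $2\sigma-\epsilon$. Let $s$ be the restart. By Lemma \ref{lem:structure}(3), junctions $s,\dots,r$ are openings. In particular, piece $r$ is a first piece, and the record determines its length $t_r=n-i_r$. Add it to the measured pieces. If it is not the longest, its entry window contributes $M\Phi\gamma\le N^{\alpha+o(1)}$ in place of $N^{\alpha+\sigma+o(1)}$. If it is the longest, all the other measured pieces fall under the seventh line of the table. Either way the exponent drops by $\sigma$.

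Next, \eqref{eq:xi} gives
\[
\xi(m_r)=\xi(m_{s-1})+\sum_{u=s}^r(i_u-j_{u-1}).
\]
The windows that follow the exit window of junction $s$ lie in newly opened genomes, and they are counted without reference to $j_{s-1}$. We may therefore choose $j_{s-1}$ last, and then \eqref{eq:congruence} determines it modulo $d$. By \eqref{eq:harmonic}, the exponent is at most $\sigma-1-\epsilon<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Consider the $2M$ words of length $\ell$ that begin or end the genomes. By Lemma \ref{lem:forest}, two of them coincide with probability at most $4M^2\lambda$, which tends to zero because $\beta\ge2\alpha$. When they are distinct, the sources are exactly the $M$ initial words and the sinks are exactly the $M$ final words.

If (T1) also holds, then every genome $X^m$ is admissible, as we see by taking $q\in Q$ within $1/N$ of $p^m$. By Lemmas \ref{lem:route}, \ref{lem:chain} and \ref{lem:count}, with high probability there is no other admissible string. The algorithm then outputs each genome exactly once. Lemma \ref{lem:time} bounds its running time.
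\end{proof}

\section{Proof of the non-recovery result}\label{sect5}

We find many switches whose probabilities are close to that of the sample, and then apply Lemma \ref{lem:switch}. Let $p_*\in K$ attain the minimum that defines $H_*$. For any fixed $\beta'>cH_*$, continuity gives a ball $B_*$ about $p_*$, of fixed positive radius, such that for large $N$
\begin{equation}\label{eq:ball}
\sum_{w\in\A^\ell}p^{\otimes\ell}(w)^2=\Bigl(\sum_a p(a)^2\Bigr)^{\ell}\ge N^{-\beta'}\qquad(p\in B_*).
\end{equation}

\begin{lemma}\label{lem:interleaved}
If $cH_*<2+\alpha/2$, then there is $\eta>0$ such that, with high probability, $X$ has at least $N^\eta$ switches $x'$ with $\Prob_P(x')=\Prob_P(X)$.
\end{lemma}

\begin{proof}
Choose $\beta'$ with $cH_*<\beta'<2+\alpha/2$. With high probability, at least $\mu(B_*)M/2$ genomes have compositions in $B_*$. Condition on such a $P$. Divide each of these genomes into eight consecutive blocks of nearly equal length, and choose $\lfloor N/(10\ell)\rfloor$ disjoint windows in each block.

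Call the genome \emph{interleaved} if a chosen window of block 2 carries the same word as a chosen window of block 6, and the same is true of blocks 4 and 8. These two events are independent. By Lemma \ref{lem:collision} and \eqref{eq:ball}, the expected number of interleaved genomes is at least $N^{\min\{\alpha,\,\alpha+4-2\beta'\}-o(1)}$. The genomes are independent, so Chernoff's bound gives at least $N^\eta$ of them with high probability, for some $\eta>0$.

In an interleaved genome we can make the replacement
\[
Y_1\,w\,Y_2\,v\,Y_3\,w\,Y_4\,v\,Y_5\ \longmapsto\ Y_1\,w\,Y_4\,v\,Y_3\,w\,Y_2\,v\,Y_5,
\]
where $|w|=|v|=\ell$ and $|Y_1|,|Y_2|,|Y_4|\ge N/10$. The reads of either string are those of $Y_1w$, $wY_2v$, $vY_3w$, $wY_4v$ and $vY_5$. The two strings also have the same letter counts, and hence the same probability. Under (T2), the words $Y_2$ and $Y_4$ differ within their first $\ell_0$ letters, so the new string differs from the old one. It begins with $Y_1$, so it is not any other genome either. Thus every interleaved genome gives a different switch.
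\end{proof}

\begin{lemma}\label{lem:exchange}
Suppose that $\zeta\in(0,1]$ satisfies
\[
\zeta k/2<\alpha\qquad\text{and}\qquad cH_*<2\alpha+\zeta(1-k/2).
\]
Then there are $\eta,C>0$ such that, with high probability, $X$ has at least $N^\eta$ switches $x'$ with $\Prob_P(x')\ge e^{-C(\log N)^{2/3}}\,\Prob_P(X)$.
\end{lemma}

\begin{proof}
Choose $\beta'$ with $cH_*<\beta'<2\alpha+\zeta(1-k/2)$, and put $T=N^\zeta$. Take a maximal set of points of $K\cap B_*$ at pairwise distances greater than $2T^{-1/2}$. The balls of radius $2T^{-1/2}$ about these points cover $K\cap B_*$. The balls of radius $T^{-1/2}$ are disjoint, and we call them \emph{cells}. By \eqref{eq:dim}, the number of cells is of order $T^{k/2}$.

Since $\zeta k/2<\alpha$, Chernoff's bound shows that with high probability every cell contains the compositions of at least $2u$ genomes, where $u=\lfloor c_1MT^{-k/2}/4\rfloor$. Condition on such a $P$, and choose two disjoint groups of $u$ genomes from each cell.

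Let $j$ range over the multiples of $\ell_0$ in $[T/4,T/2]$. For each cell and each $j$, consider the event that
\[
X^m[j+1,j+\ell]=X^{m'}[j+1,j+\ell]
\]
for some $m$ in the first group and some $m'$ in the second. These events involve disjoint sets of sites, so they are independent. Letter probabilities are bounded away from zero on $K$, and $\ell T^{-1/2}\to0$. Hence the law of each word involved is within a factor of two of $p^{\otimes\ell}$, where $p$ is the center of the cell. By Lemma \ref{lem:collision} and \eqref{eq:ball}, the expected number of these events that occur is at least
\[
N^{-o(1)}\,T^{1+k/2}\min\bigl\{1,\ M^2T^{-k}N^{-\beta'}\bigr\}.
\]
This is at least a fixed positive power of $N$. So with high probability at least $N^\eta$ of the events occur, for some $\eta>0$.

Each event that occurs gives genomes $X^m=YwZ$ and $X^{m'}=Y'wZ'$ with $|Y|=|Y'|=j$ and $|w|=\ell$. Replace them by $Y'wZ$ and $YwZ'$, respectively. This preserves the reads. Assume (T1) and (T2). Each new string has the first $\ell_0$ letters of one genome and the last $\ell_0$ letters of another, so it is not a genome, and we have a switch $x'$. Different events give different switches. Indeed, if the exchanges at $j<j'$ between the same two genomes gave the same result, those genomes would agree in positions $j+1,\dots,j'$, contrary to (T2).

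Finally,
\[
\log\frac{\Prob_P(x')}{\Prob_P(X)}=\sum_{a\in\A}\bigl(\chi(Y')_a-\chi(Y)_a\bigr)\log\frac{p^m(a)}{p^{m'}(a)}.
\]
Each logarithm on the right is $O(T^{-1/2})$. By (T1),
\[
\|\chi(Y')-\chi(Y)\|\le2jT^{-1/2}+2\sqrt j\,(\log N)^{2/3}.
\]
Since $j\le T$, the sum is $O((\log N)^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
(1) If $cH_*<2+\alpha/2$, then Lemma \ref{lem:interleaved} applies. Otherwise $2+\alpha/2\le cH_*<2\alpha+\theta$, which forces $\alpha>1$. Then Lemma \ref{lem:exchange} applies, with $\zeta=1$ if $k<2$ and with a sufficiently small $\zeta$ if $k\ge2$. In either case, Lemma \ref{lem:switch} with $D=N^\eta$ and $\Lambda=N^{o(1)}$ shows that the probability of recovery tends to zero.

(2) By \eqref{eq:dim}, with high probability the single cell $B(p_*,\ell^{-2})$ contains the compositions of at least $N^{\alpha-o(1)}$ genomes. Their words of length $\ell$ have laws within a factor of two of $p_*^{\otimes\ell}$. Form two equal groups of these genomes, and consider the events in the proof of Lemma \ref{lem:exchange} for the multiples $j$ of $\ell_0$ in $[N/4,N/2]$. Given $P$, these events are independent, and the sum of their probabilities is at least
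\[
N^{1-o(1)}\min\{1,N^{2\alpha-cH_*}\},
\]
which tends to infinity. So with high probability one of them occurs and (T2) holds. The exchange of prefixes is then a switch, and $X$ is not identifiable.
\end{proof}

\section{Discussion and future work}\label{sect6}

Under the entropy condition of Corollary \ref{Cor}, the first order of the critical read length depends on $\mu$ only through $H_*$ and $\min\{k,2\}$. To this order, neither knowledge of the compositions nor unlimited computation lowers it. Several questions remain.

\textit{Skewed compositions}. When $G_*/H_*<(1+\alpha)/\beta$, our two bounds do not meet, and we have not determined the threshold. For $c<(1+\alpha)/G_*$, some words of length $L$ have polynomially large expected multiplicity. Our algorithm uses the multiplicities of the reads only to find the sources and sinks, and a method that uses them fully might do better.

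\textit{Dimension below one}. The proof of Theorem \ref{Thm1} uses $k\ge1$ only through \eqref{eq:middle}. It therefore also applies for $0<k<1$, with $\beta$ replaced by $\max\{\beta,1+\alpha+\theta\}$. We do not know whether the additional term is necessary.

\textit{Running time}. The dynamic program of Lemma \ref{lem:time} is polynomial but far from practical. It would be useful to reach the same read length in nearly linear time.

\textit{Richer models}. We have used the common genome length in an essential way, through \eqref{eq:ends}, and we have assumed complete and error-free reads. Removing these assumptions may change the threshold. It would also be interesting to know whether the saturation at dimension two persists for families of Markov sources, such as those used in \cite{GS} to model tetranucleotide frequencies.

\end{document}
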